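# On the Optimal Design for Estimating a Location of Maximum: A Second-Moment Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hlávka showed that, for the kernel estimator of the location of a regression maximum with prior density $a$, design densities proportional to $a^{1/2}$ and $a^{2/3}$ minimize the expected asymptotic variance and the expected length of the asymptotic confidence interval, respectively. We give a short proof of this theorem that includes the limit law on which it rests. One weighted Cauchy–Schwarz inequality replaces the almost sure uniform convergence of the estimated second derivative. We assume i.i.d. errors with finite variance, a smooth compactly supported kernel, continuous positive densities, and bandwidths with $b_n\to0$ and $nb_n^5/\log n\to\infty$. The regression function is smooth and has a unique interior maximum, with a nonzero curvature that does not depend on its location. The estimate is maximized over $[b_n,1-b_n]$; an example shows that some boundary convention is necessary.

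*Key words and phrases.* Kernel regression, location of maximum, optimal design, asymptotic normality.

## 1. Introduction

Suppose that we observe $Y_i=m(x_i)+\varepsilon_i$ at points $0=x_1<\dots<x_n=1$ generated by a design density $f$, in the sense that $\int_{x_{i-1}}^{x_i}f=1/(n-1)$. Put $s_0=0$, $s_n=1$ and $s_i=(x_i+x_{i+1})/2$ for $0<i<n$. For a kernel $K$ and a bandwidth $b=b_n$, write $K_b(t)=K(t/b)/b$. The Gasser–Müller estimate [3] is

$$\hat m(x)=\sum_{i=1}^n w_i(x)Y_i,\qquad w_i(x)=\int_{s_{i-1}}^{s_i}K_b(x-u)\,du. \tag{1}$$

We estimate the maximizer $\theta$ of $m$ by any measurable maximizer $\hat\theta_n$ of $\hat m$ over $J_n=[b,1-b]$. Maximization over $(0,1)$ is discussed in Remark 1.

Hlávka [4, Theorem 2] found the densities $f$ that are best for estimating $\theta$ under a prior. His proof has two parts. The first identifies the asymptotic variance of $\hat\theta_n$. It relies on Müller [6, 7] for a variance formula, for the almost sure uniform convergence of $\hat m''$, and for the final limit argument. The second part minimizes an integral by the calculus of variations. That part has a classical shortcut, so the difficulty lies in the first. We prove both, and the only limit theorems we use are those of Lindeberg and Slutsky.

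Section 2 derives the limit law from pointwise second moments. Section 3 obtains both optimal designs, and Section 4 summarizes what has been removed from the earlier argument.

## 2. Limit law of the estimator of location of maximum

We work under the following conditions.

**(B1)** The function $m\in C^3[0,1]$ has a unique maximizer $\theta\in(0,1)$, and $m''(\theta)<0$.

**(B2)** The kernel vanishes outside $[-1,1]$ and has a Lipschitz derivative on $\mathbb R$. Moreover, $\int K=1$ and $\int uK(u)\,du=0$.

**(B3)** The errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$. The bandwidth satisfies $b\to0$ and $nb^5/\log n\to\infty$.

**(B4)** The density $f$ is continuous and positive on $[0,1]$.

These follow from (A1)–(A4) of [4] together with the conventions used there without being listed: centered i.i.d. errors, kernel support $[-1,1]$, $b\to0$ and $m''(\theta)<0$. Set

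$$B_2=\tfrac12\int u^2K(u)\,du,\qquad V'=\int K'(u)^2\,du,\qquad v=\frac{\sigma^2V'}{m''(\theta)^2}.$$

Throughout, $n$ is large, and $C$ denotes constants that do not depend on $n$, $i$ or $x$.

Expanding the equation $\hat m'(\hat\theta_n)=0$ is the method of Parzen [9], who controlled the second derivative of a density estimate by moments under the stronger condition $nb^6\to\infty$. Eddy [2] used weak convergence of a local process instead. Lemma 1 below is a stochastic differentiability bound in the spirit of Pollard [10]. Its proof is the usual one-dimensional Sobolev estimate with a weight inserted. The weight costs a factor $\log n$, which is just what (B3) allows.

### 2.1 The remainder after smoothing

Write $\hat m=\mu+R$, where $\mu(x)=\int_0^1K_b(x-u)m(u)\,du$. The function $\mu$ is not random and does not depend on the design. For $k=1,2$,

$$R^{(k)}(x)=\sum_i w_i^{(k)}(x)\,\varepsilon_i+\sum_i\int_{s_{i-1}}^{s_i}K_b^{(k)}(x-u)\{m(x_i)-m(u)\}\,du,$$

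where $K''$ is the bounded almost everywhere derivative of $K'$. The cell lengths $\ell_i=s_i-s_{i-1}$ are at most $C/n$ by (B4), and $m$ is Lipschitz. Also $|K_b^{(k)}|\le Cb^{-k-1}$ and $\int|K_b^{(k)}|\le Cb^{-k}$. Hence, for all $x\in[0,1]$,

$$\max_i|w_i^{(k)}(x)|\le\frac{C}{nb^{k+1}},\qquad \sum_i|w_i^{(k)}(x)|\le\frac C{b^{k}},\qquad |ER^{(k)}(x)|\le\frac{C}{nb^{k}}. \tag{2}$$

**Lemma 1.** *Let (B1)–(B4) hold and let $t_n\in[0,1]$ be nonrandom. There are random variables $W_n\to0$ in probability such that*

$$|R'(x)-R'(t_n)|\le W_n\,(|x-t_n|+1/n)\qquad\text{for all }x\in[0,1].$$

*Proof.* Define

$$W_n^2=\int_0^1\frac{R''(t)^2}{|t-t_n|+1/n}\,dt.$$

With $h=|x-t_n|$, the Cauchy–Schwarz inequality gives

$$\Big|\int_{t_n}^xR''(t)\,dt\Big|^2\le W_n^2\int_0^h(s+1/n)\,ds\le W_n^2\,(h+1/n)^2.$$

By (2), $E\,R''(t)^2=\sigma^2\sum_i w_i''(t)^2+\{ER''(t)\}^2\le C/(nb^5)$. Therefore $EW_n^2\le C\log n/(nb^5)\to0$. □

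**Lemma 2.** *Let (B1)–(B4) hold and let $t_n\to\theta$ be nonrandom. Then*

$$(nb^3)^{1/2}R'(t_n)\xrightarrow{\mathscr D}N\big(0,\sigma^2V'/f(\theta)\big).$$

*Proof.* Put $c_i=(nb^3)^{1/2}w_i'(t_n)$. By (2), the left-hand side is $\sum_i c_i\varepsilon_i+o(1)$, and $\max_i|c_i|\le C(nb)^{-1/2}\to0$. The mean value theorem gives points $u_i\in[s_{i-1},s_i]$ such that

$$\sum_i c_i^2=\sum_i(n\ell_i)\,\frac{\ell_i}{b}\,K'\Big(\frac{t_n-u_i}{b}\Big)^2.$$

Only indices with $|u_i-t_n|\le b$ contribute. For these, $2\ell_i=x_{i+1}-x_{i-1}$ and $\int_{x_{i-1}}^{x_{i+1}}f=2/(n-1)$, so $n\ell_i\to1/f(\theta)$ uniformly. Without the factors $n\ell_i$, the sum is a Riemann sum for $V'$ with mesh at most $C/(nb)$. Thus $\sum_ic_i^2\to V'/f(\theta)$.

For each $\eta>0$, the Lindeberg sum is at most

$$\Big(\sum_ic_i^2\Big)\,E\big[\varepsilon_1^2\,;\ |\varepsilon_1|\max_i|c_i|>\eta\big],$$

which tends to zero. Lindeberg's theorem completes the proof. □

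### 2.2 Asymptotic normality

Let $\theta_n$ be a maximizer of $\mu$ over $J_n$. Like $\mu$, it is the same for every design.

**Theorem 1.** *Under (B1)–(B4),*

$$(nb^3)^{1/2}(\hat\theta_n-\theta_n)\xrightarrow{\mathscr D}N\Big(0,\frac{v}{f(\theta)}\Big). \tag{3}$$

*If also $nb^7\to d^2$ with $0\le d<\infty$, then*

$$(nb^3)^{1/2}(\hat\theta_n-\theta)\xrightarrow{\mathscr D}N\Big(-\frac{d\,B_2\,m'''(\theta)}{m''(\theta)},\frac{v}{f(\theta)}\Big). \tag{4}$$

*Proof.* For $x\in J_n$ and $k=0,1,2$,

$$\mu^{(k)}(x)=\int K(u)\,m^{(k)}(x-bu)\,du, \tag{5}$$

so $\sup_{J_n}|\mu^{(k)}-m^{(k)}|\to0$. Since $\mu(\theta_n)\ge\mu(\theta)$, we get $m(\theta_n)\ge m(\theta)-o(1)$. Uniqueness of the maximizer then gives $\theta_n\to\theta$, and so $\mu'(\theta_n)=0$ for large $n$.

Apply both lemmas with $t_n=\theta_n$. They give

$$\sup_{[0,1]}|R'|\le|R'(\theta_n)|+2W_n=o_P(1). \tag{6}$$

Thus $\hat m(\hat\theta_n)\ge\hat m(\theta_n)$ implies $\mu(\hat\theta_n)\ge\mu(\theta_n)-o_P(1)$. As before, $\hat\theta_n\to\theta$ in probability.

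Consequently $\hat m'(\hat\theta_n)=0$ with probability tending to one. On this event, put $\Delta=\hat\theta_n-\theta_n$ and apply the mean value theorem to $\mu'$ and Lemma 1 to $R'$:

$$0=\mu'(\hat\theta_n)+R'(\hat\theta_n)=\{m''(\theta)+o_P(1)\}\Delta+R'(\theta_n)+o_P(1)\,(|\Delta|+1/n).$$

Absorbing the term $o_P(1)|\Delta|$ into the first one yields

$$\Delta=-\frac{R'(\theta_n)+o_P(1/n)}{m''(\theta)+o_P(1)}.$$

Now (3) follows from Lemma 2 and Slutsky's theorem.

Finally, Taylor's formula in (5) gives $\mu'(\theta)=b^2B_2m'''(\theta)+o(b^2)$, while

$$0=\mu'(\theta_n)=\mu'(\theta)+\{m''(\theta)+o(1)\}(\theta_n-\theta).$$

Hence $(\theta_n-\theta)/b^2\to-B_2m'''(\theta)/m''(\theta)$. Since $(nb^3)^{1/2}b^2\to d$, (4) follows from (3). □

Formula (4) is the conclusion of [4, Theorem 1]. Formula (3) shows that the asymptotic variance is the same when no condition is placed on $nb^7$.

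**Remark 1 (the boundary).** In [4] the maximum is written over $(0,1)$, although the proof uses uniform convergence only on interior intervals and the simulations use a circular design. Read literally for (1), the limit law can fail. Take a symmetric kernel and $m(x)=-1-(x-\frac12)^2$. Then $\mu(0)\to-5/8$ and $\max_{J_n}\mu\to-1$. By (6), with probability tending to one, $\hat m$ is larger near $0$ than anywhere in $J_n$.

Nothing is lost by working on $J_n$. Let $\tilde\theta_n$ maximize over $(0,1)$ any estimate that agrees with (1) on $J_n$, whether uncorrected, boundary-corrected or circular. Whenever $\tilde\theta_n\in J_n$, it maximizes $\hat m$ over $J_n$. So the conclusions of Theorem 1 hold for $\tilde\theta_n$ if $P(\tilde\theta_n\in J_n)\to1$. This condition is also necessary, because those conclusions imply consistency. It holds for the uncorrected estimate if, for example, $K\ge0$ and $m(\theta)>0$. In that case $\mu$ stays below $m(\theta)$ by a fixed margin on $[0,1]\setminus J_n$, and (6) applies.

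## 3. Optimal density of the design points

Müller [6] obtained a square-root design for the integrated mean squared error of $\hat m$. Hlávka treated the location of a maximum in [4] and zeros of a regression function and its derivatives in [5]. The minimization in all such problems is of the kind familiar from Neyman allocation [8]. Benelmadani, Benhenni and Louhichi [1, Corollary 1] solve an analogous design problem by Hölder's inequality. We use the tangent-line form of that classical argument and claim no novelty for this step.

### 3.1 Designs for a prior on the location of maximum

Let the location $\theta$ have prior density $a$, and assume:

**(B5)** The density $a$ is continuous and positive on $[0,1]$. For each $\theta\in(0,1)$ the regression function satisfies (B1), and neither $\sigma^2$ nor $m''(\theta)=m_2$ depends on $\theta$.

Then $v$ is a constant. By Theorem 1, the asymptotic variance of $\hat\theta_n$ given $\theta$ is $v/\{nb^3f(\theta)\}$. The associated interval is

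$$\hat\theta_n\pm u_{1-\alpha/2}\Big\{\frac{v}{nb^3f(\theta)}\Big\}^{1/2},$$

where $u_{1-\alpha/2}$ is the standard normal quantile. It covers $\theta_n$ with limiting probability $1-\alpha$, and it does the same for $\theta$ when $nb^7\to0$. Averaging the asymptotic variance and the length over the prior gives the two criteria of [4]:

$$\mathcal V(f)=\frac{v}{nb^3}\int_0^1\frac af,\qquad \mathcal L(f)=2u_{1-\alpha/2}\Big(\frac{v}{nb^3}\Big)^{1/2}\int_0^1\frac a{f^{1/2}}. \tag{7}$$

As in [4], both criteria refer to the limit law, and designs are compared at the same $n$, $b$ and $K$.

**Theorem 2.** *Let (B2), (B3) and (B5) hold. Among all continuous positive design densities on $[0,1]$:*

1. *the expected asymptotic variance $\mathcal V$ has the unique minimizer $f_V\propto a^{1/2}$;*
2. *the expected length $\mathcal L$ has the unique minimizer $f_L\propto a^{2/3}$.*

*If $a$ is Hölder continuous, so is $f_V$. If $a^{4/3}$ is Hölder continuous, so is $f_L$. In these cases they are also the minimizers within the class (A4) of [4], which consists of the positive Hölder continuous densities.*

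*Proof.* By (7), we must minimize $\int af^{-p}$ for $p=1$ and $p=1/2$. Put $Z=\int a^{1/(1+p)}$ and $g=a^{1/(1+p)}/Z$. Then $g$ is a continuous positive density, and $a=Z^{1+p}g^{1+p}$.

The strictly convex function $t^{-p}$ lies above its tangent at $1$, so $t^{-p}\ge1+p-pt$, with equality only at $t=1$. Taking $t=f/g$, multiplying by $g$ and integrating, we get

$$\int af^{-p}=Z^{1+p}\int g\,(f/g)^{-p}\ \ge\ Z^{1+p}\int\{(1+p)g-pf\}=Z^{1+p}.$$

By continuity, equality holds exactly when $f=g$. For $p=1$ this is $f_V$, and for $p=1/2$ it is $f_L$.

For the last assertions, note that $f_V\propto\sqrt a$ and $f_L\propto\sqrt{a^{4/3}}$, and that the square root is Lipschitz on intervals bounded away from zero. □

## 4. Conclusion

Both parts of Hlávka's theorem follow from the moment bounds (2), a weighted Cauchy–Schwarz inequality, Lindeberg's theorem and a tangent line. The simplification comes from Lemma 1, which gives both the consistency and the linearization of $\hat\theta_n$ from second moments alone. No uniform convergence theorem for $\hat m''$ is needed.

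Several hypotheses of [4] are not needed either: an error moment of order $r>2$ with its accompanying bandwidth condition, Lipschitz continuity of $K''$, a fourth derivative of $m$, and Hölder continuity of the densities.

## References

[1] BENELMADANI, D., BENHENNI, K., LOUHICHI, S.: *Trapezoidal rule and sampling designs for the nonparametric estimation of the regression function in models with correlated errors*. arXiv:1806.04896 (2018).

[2] EDDY, W. F.: *Optimum kernel estimators of the mode*. Ann. Statist. **8** (1980), 870–882.

[3] GASSER, T., MÜLLER, H.-G.: *Estimating regression functions and their derivatives by the kernel method*. Scand. J. Stat. **11** (1984), 171–185.

[4] HLÁVKA, Z.: *On nonparametric estimators of location of maximum*. Acta Univ. Carolin. Math. Phys. **52** (2011), no. 1, 5–13.

[5] HLÁVKA, Z.: *Optimal designs for nonparametric estimation of zeros of regression functions*. Tatra Mt. Math. Publ. **51** (2012), 55–65.

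[6] MÜLLER, H.-G.: *Optimal designs for nonparametric kernel regression*. Statist. Probab. Lett. **2** (1984), 285–290.

[7] MÜLLER, H.-G.: *Kernel estimators of zeros and of location and size of extrema of regression functions*. Scand. J. Stat. **12** (1985), 221–232.

[8] NEYMAN, J.: *On the two different aspects of the representative method*. J. Roy. Statist. Soc. **97** (1934), 558–625.

[9] PARZEN, E.: *On estimation of a probability density function and mode*. Ann. Math. Statist. **33** (1962), 1065–1076.

[10] POLLARD, D.: *New ways to prove central limit theorems*. Econometric Theory **1** (1985), 295–313.
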